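\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learnable means trainable:\\
Optimal stability and training time of gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, for every binary concept class, how stable and how short training can be when the architecture may be chosen freely. Stability is measured as in the analysis of the stochastic gradient method (SGM), by the Euclidean distance that the trained parameters move when one of $n$ examples is replaced. Only three optimal rates occur. The rate is $1/n$ if the class is online learnable, $1/\sqrt n$ if it is PAC learnable but not online learnable, and constant otherwise. The lower bounds hold for all algorithms and all Lipschitz architectures, in any dimension.

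Gradient descent and multi-epoch SGM attain these rates on smooth, bounded, non-convex losses. The optimal training time also takes three values, up to an additive constant. It is $O(1)$ for classes that some kernel separates with a margin, $\frac12\ln n$ for all other PAC learnable classes, and $\ln n$ for the rest. The boundary between the first two cases uses a mild symmetry condition on the loss. Since the stability bound for non-convex training lasts until time $\ln n$, it can certify the learning of every learnable class.
\end{abstract}

\section{Introduction}

Hardt, Recht and Singer~\cite{HRS} proposed short training as an explanation of generalization. Their argument runs the stochastic gradient method (SGM) on two samples that differ in one example and bounds the Euclidean distance between the resulting parameter vectors. A Lipschitz condition turns this distance into a bound on the generalization error. For a smooth non-convex loss the distance may grow exponentially, so with $n$ examples the guarantee lasts for a time of about $\ln n$. Here time is, roughly, the sum of the step sizes times the smoothness constant.

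The argument leaves open whether anything of interest can be learned so quickly. Its authors ask for models that provably have high capacity and train fast, and for lower bounds that would separate full-batch gradient descent from SGM. They also point out that a small parameter distance is a stronger requirement than stable predictions. All three issues concern the reach of the method. We address them by fixing the learning problem and optimizing over the architecture. The outcome can be summarized as follows.
\begin{center}
\emph{Every learnable class can be learned by gradient descent in half the time\\
that stability allows, and only large-margin classes can be learned faster.}
\end{center}
The second half of this statement concerns losses that treat the two labels symmetrically, in the sense of Definition~\ref{def:balanced}.

\subsection{Our contributions}

We call training successful if it reaches a small training error on every sample labeled by a concept in the class. Section~\ref{sec:setting} defines the optimal parameter stability and the optimal training time of a class. Our main result, Theorem~\ref{thm:main}, gives the first up to a constant factor and the second up to an additive constant, for every class.

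Section~\ref{sec:lower} shows that the familiar rate $1/n$ is out of reach for many basic classes. If a class has infinite Littlestone dimension, then every successful algorithm has parameter stability $\Omega(1/\sqrt n)$, even on average over a random sample. This covers thresholds, halfspaces, and every neural network class that contains them. Yet every VC class has a learner whose \emph{predictions} are $O(1/n)$-stable. Arguing through parameter distance therefore costs a factor $\sqrt n$ exactly when the class is not online learnable.

Section~\ref{sec:margin} shows that success in a time $\tau$ below $\frac12\ln n-O(1)$ forces the class to have margin $\Omega(e^{-\tau})$ under a fixed kernel.

Sections~\ref{sec:models} and~\ref{sec:rules} give the matching constructions. We show that gradient descent on a smooth loss can evaluate any $\lambda$-Lipschitz learning rule in time $\ln\lambda+O(1)$. As a consequence, every class of VC dimension $d$ is fitted to error $\eps$ in time $\frac12\ln(dn/\eps)+O(1)$, with stability $O(\sqrt{d/(\eps n)})$. For halfspaces both bounds are optimal in all three parameters. We also show that random sampling gives SGM an expected parameter distance of $O(1/n)$ on every VC class. On halfspaces, no deterministic algorithm on any architecture can match this.

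These results determine what is possible in principle. Our models are built for the proof and are very large, and the lower bound for non-Littlestone classes uses domains much larger than the sample.

\subsection{Related work}

Uniform stability is due to Bousquet and Elisseeff~\cite{BE}, and Shalev-Shwartz et al.~\cite{SSSS} showed that stability of the loss characterizes learnability. Averaging over subsamples makes the predictions of a PAC learner stable; see~\cite{DwF,DaF}. The parameter distance used in~\cite{HRS} has since been studied as argument stability~\cite{LLNT,BFGT} and as on-average model stability~\cite{LY}. The lower bounds in this literature fix a gradient method and construct a bad loss for it~\cite{BFGT,AK,ZZ,NKK}. Ours fix a concept class and hold for every loss and every algorithm.

The Littlestone dimension~\cite{Lit} characterizes online learning and, by the work of Alon et al.~\cite{ALMM} and Bun et al.~\cite{BLM}, private learning. It also characterizes several notions of stability of the output distribution~\cite{MM}, and the existence of leave-one-out stable regularized risk minimizers~\cite{RB}. We follow~\cite{ALMM} in reducing to thresholds and using a Ramsey-type argument, and one of our upper bounds uses the learner of~\cite{BLM}. The usual passage from parameter stability to privacy adds noise whose norm grows with the dimension, so it does not give our lower bound. We rely instead on a concentration phenomenon from Banach space geometry found by Kalton and Randrianarivony~\cite{KR}. To our knowledge, the gap between $1/n$ and $1/\sqrt n$ is new.

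Abbe and Sandon~\cite{AS} and Abbe et al.~\cite{AKMSS} showed that gradient methods on specially designed models can simulate any PAC learner. We borrow their idea of using some parameters as a clock and others as a memory. Their full-batch simulation extracts individual examples from gradients known to precision about $1/n$, and it does not bound smoothness or stability. On a smooth loss, magnifying a difference of size $1/n$ takes time $\ln n$, which is when the stability bound becomes vacuous. Our simulation works at the scale $1/\sqrt n$.

The argument of Section~\ref{sec:margin} adapts Feldman's theorem on correlational queries~\cite{Fel} and the theorem of Malach et al.~\cite{MKAS} on unbiased initializations. Training time takes the place of the gradient error that they assume.

\section{Stability and training time of a concept class}\label{sec:setting}

Let $X$ be a countable set, let $Z=X\times\{\pm1\}$, and let $\cC\subseteq\{\pm1\}^X$ contain at least three concepts. A sample or a measure on $Z$ is \emph{realizable} if one concept of $\cC$ gives all its labels. Two samples in $Z^n$ are \emph{neighbors} if they differ in at most one position. Throughout, $0<\eps\le 1/10$ and $L\ge1$.

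\begin{definition}
A \emph{model} consists of a separable Hilbert space $W$ of parameters, a predictor $h\colon W\times X\to[-1,1]$, and a training loss $f\colon W\times Z\to[0,1]$. Both $h$ and $f$ are $L$-Lipschitz in $w$, and $f$ is $1$-smooth in $w$, meaning that its gradient is $1$-Lipschitz.
\end{definition}

Any smoothness constant can be made equal to $1$ by rescaling $W$. The \emph{error} of $w$ on $z=(x,y)$ is
\[
\ell(w;z)=\tfrac12\bigl(1-y\,h(w;x)\bigr).
\]
This is the probability of a mistake when we predict a random sign with mean $h(w;x)$. We write $\ell_S$ and $\ell_P$ for its averages over a sample $S$ and a distribution $P$. Our lower bounds assume no relation between $f$ and $\ell$. In our upper bounds, $f$ is a positive multiple of $\ell$ plus a regularizer that does not depend on the example.

\begin{definition}
A possibly randomized algorithm $A\colon Z^n\to W$ \emph{fits} $\cC$ if $\E\ell_S(A(S))\le\eps$ for every realizable $S$. Its \emph{parameter stability} is
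\[
\delta(A)=\sup_{S,S'}\bigl(\E\|A(S)-A(S')\|^2\bigr)^{1/2},
\]
where $S,S'$ range over realizable neighbors and the two runs share their random seed.
\end{definition}

Let $S\sim P^n$ with $P$ realizable, and let $S^{(i)}$ be $S$ with $z_i$ drawn afresh. The standard exchange argument~\cite{BE,HRS} gives
\begin{equation}\label{eq:gen}
\E\bigl[\ell_P(A(S))-\ell_S(A(S))\bigr]
=\frac1n\sum_{i=1}^n\E\bigl[\ell(A(S^{(i)});z_i)-\ell(A(S);z_i)\bigr]
\le\frac L2\,\delta(A).
\end{equation}

\subsection{Training time}

SGM with step size $\alpha\in(0,1]$ and batch size $b$ starts at $w_0=0$ and iterates
\[
w_{t+1}=w_t-\frac\alpha b\sum_{i\in B_t}\nabla f(w_t;z_i).
\]
The batches $B_t\subseteq[n]$ are chosen independently of the data. The \emph{training time} of $T$ steps is
\[
\tau=T\ln(1+\alpha),
\]
which lies between $\alpha T\ln 2$ and $\alpha T$. In an \emph{epoch schedule}, the steps are divided into consecutive epochs of $n/b$ steps, each epoch uses every example once, and $\alpha\le b/n$. This includes full-batch gradient descent with any $\alpha\le1$, and single-example SGM with $\alpha\le1/n$, with or without reshuffling.

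The next lemma is the growth recursion of~\cite{HRS}, solved for epoch schedules.

\begin{lemma}[Growth bound]\label{lem:growth}
Let $w_t,w_t'$ be the iterates on two neighbors under an epoch schedule. For $0\le t_0\le T$,
\[
\|w_T-w_T'\|\le(1+\alpha)^{T-t_0}\Bigl(\|w_{t_0}-w_{t_0}'\|+\frac{6L}n\Bigr).
\]
In particular, SGM has parameter stability at most $6Le^\tau/n$.
\end{lemma}

\begin{proof}
Each step multiplies the distance by at most $1+\alpha$. A step that uses the replaced example also adds at most $2\alpha L/b$. Put $k=n/b$. For $j\ge2$, the $j$th such step from $t_0$ on has index at least $t_0+(j-2)k$. Since $\alpha k\le1$, we have $1-(1+\alpha)^{-k}\ge\alpha k/2$. The added terms thus contribute at most $(1+\alpha)^{T-t_0}\frac{2\alpha L}{b}\bigl(1+\frac2{\alpha k}\bigr)\le(1+\alpha)^{T-t_0}\frac{6L}n$.
\end{proof}

One of our lower bounds uses the following condition. It says that the expected updates on pure label noise do not depend on the inputs.

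\begin{definition}\label{def:balanced}
A model is \emph{balanced} if for every $\alpha$ there is a sequence $\bar w_0=0,\bar w_1,\dots$ such that
\[
\bar w_{t+1}=\bar w_t-\tfrac\alpha2\bigl(\nabla f(\bar w_t;x,+1)+\nabla f(\bar w_t;x,-1)\bigr)
\qquad\text{for all $t$ and all $x\in X$.}
\]
\end{definition}

A model is balanced if $f$ is a multiple of $\ell$ plus a regularizer. It is also balanced, with $\bar w_t=0$, if $f$ is a differentiable function of the product of $y$ and a differentiable score that vanishes at initialization.

\subsection{The main theorem}

The \emph{margin} $\gamma(\cC)$ is the supremum of the $\gamma\ge0$ for which some Hilbert space contains vectors $\phi(x)$ and $\theta_c$ of norm at most $1$ with $c(x)\ip{\theta_c}{\phi(x)}\ge\gamma$ for all $c\in\cC$ and $x\in X$. The \emph{Littlestone dimension} is the optimal mistake bound for online prediction of $\cC$. A positive margin implies finite Littlestone dimension, by the Perceptron bound, and this in turn implies finite VC dimension.

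Let $\delta_n(\cC)$ be the infimum of $\delta(A)$ over all models and all algorithms that fit $\cC$. For each $n$ fix any epoch schedule, and let $\tau_n(\cC)$ be the least training time in which SGM with this schedule fits $\cC$ on some balanced model.

\begin{theorem}\label{thm:main}
There is an absolute constant $L_0$ such that the following holds for every $L\ge L_0$. The implied constants depend only on $\cC$, $\eps$ and $L$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
The class $\cC$ has & $\delta_n(\cC)$ & $\tau_n(\cC)$\\
\hline
positive margin & $\Theta(1/n)$ & $O(1)$\\
zero margin, finite Littlestone dimension & $\Theta(1/n)$ & $\frac12\ln n\pm O(1)$\\
infinite Littlestone dimension, finite VC dimension & $\Theta(1/\sqrt n)$ & $\frac12\ln n\pm O(1)$\\
infinite VC dimension & $\Theta(1)$ & $\ln n\pm O(1)$\\
\hline
\end{tabular}
\end{center}
In each row and for each $n$, SGM on a single model attains both upper bounds under every epoch schedule. In the last two rows, the lower bounds on training time also hold for models that are not balanced.
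\end{theorem}

An example for the second row is the class of lines in a disjoint union of finite projective planes of growing order. Two positive examples determine a line, and the margin vanishes because the incidence graphs are expanders. Halfspaces belong to the third row, and for them we can say more.

\begin{theorem}\label{thm:vc}
For every class of VC dimension $d$ and every $n$, there is a balanced model with $L=L_0$ on which SGM fits the class, under every epoch schedule, with
\[
\tau\le\frac12\ln\frac{dn}\eps+C
\qquad\text{and}\qquad
\delta\le C\sqrt{\frac d{\eps n}}\,,
\]
where $C$ is an absolute constant. Conversely, let $d\ge2$ and $n\ge d/\eps$. Every algorithm that fits halfspaces in $\mathbb Q^d$, on any model, has $\delta\ge\frac1{12L}\sqrt{d/(\eps n)}$. If it is SGM with an epoch schedule, then $\tau\ge\frac12\ln(dn/\eps)-\ln(72L^2)$.
\end{theorem}

\section{Lower bounds on stability}\label{sec:lower}

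In this section we use only the fact that $h$ is $L$-Lipschitz. The two extreme rates are elementary.

\begin{proposition}\label{prop:easy}
If $A$ fits $\cC$, then $\delta(A)\ge1/(2Ln)$. If $\cC$ has infinite VC dimension, then $\delta(A)\ge1/L$.
\end{proposition}

\begin{proof}
Among three concepts, some two agree at a point $x_0$ and disagree at a point $x$. Passing through $n$ copies of $x_0$, we can move from $n$ copies of $(x,+1)$ to $n$ copies of $(x,-1)$ in $2n$ replacements while staying realizable. Along the way $\E h(A(S);x)$ falls by at least $2(1-2\eps)\ge1$. This proves the first claim.

For the second, label $n$ shattered points with independent random signs $y_i$. Pairing each labeling with the one in which $y_i$ is flipped gives $\E\,y_ih(A(S);x_i)\le L\delta(A)/2$. The average of the left side over $i$ is at least $1-2\eps\ge\frac12$.
\end{proof}

\subsection{Proof idea: Hilbert space cannot remember order}

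Take three sets $I_1<I_2<I_3$ of $k$ points on a line. Thresholds realize the sample that labels $I_1$ negative and $I_2$ positive, and also the sample that labels $I_2$ negative and $I_3$ positive. The two trained predictors disagree on $I_2$, so their parameters are far apart. The triangle inequality bounds their distance by $2k\delta$, which gives only $\delta=\Omega(1/k)$. But if the line is long enough, the sets can be chosen so that the contributions of the individual points are nearly orthogonal. The distance is then $O(\sqrt k\,\delta)$.

\subsection{Lipschitz maps on increasing tuples}

We identify a finite set of integers with its increasing enumeration, and write $I<I'$ if $\max I<\min I'$. A map $F$ on increasing tuples is \emph{$\delta$-Lipschitz} if $\|F(a)-F(a')\|\le\delta$ whenever $a$ and $a'$ differ in one position. The first step of the next proof is the argument of Kalton and Randrianarivony~\cite{KR}, specialized to Hilbert space.

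\begin{lemma}\label{lem:tuples}
For every $k$ there are $N$ and a distribution $\pi$ on triples $I_1<I_2<I_3$ of $k$-subsets of $[N]$ with the following property. Every $\delta$-Lipschitz map $F$ from increasing $2k$-tuples in $[N]$ to a Hilbert space satisfies
\[
\E_\pi\|F(I_1\cup I_2)-F(I_2\cup I_3)\|^2\le9k\delta^2.
\]
\end{lemma}

\begin{proof}
We may take $\delta=1$. Call the squared distance in the statement the \emph{value} of the triple. Every tuple can be changed into $(1,\dots,2k)$ in at most $2k$ moves, so $F$ lies within distance $2k$ of $F(1,\dots,2k)$.

\emph{Step 1: tuples in $\mathbb N$.} Suppose that $F$ is defined on all increasing $2k$-tuples of positive integers. Fix a nonprincipal ultrafilter on $\mathbb N$. Put $F_{2k}=F$, and let $F_{j-1}(a_1,\dots,a_{j-1})$ be the weak limit of $F_j(a_1,\dots,a_{j-1},m)$ as $m$ runs along the ultrafilter. The norm is weakly lower semicontinuous. Hence each $F_j$ is $1$-Lipschitz, and
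\[
D_j(a_1,\dots,a_j)=F_j(a_1,\dots,a_j)-F_{j-1}(a_1,\dots,a_{j-1})
\]
has norm at most $1$. Moreover, $D_j$ tends weakly to zero in its last argument. We can therefore choose $m_1<\dots<m_{3k}$ successively so that
\[
\bigl|\ip{D_j(a_1,\dots,a_j)}{F_{j-1}(a_1,\dots,a_{j-1})-F_0}\bigr|\le\frac1{32k}
\]
for every increasing tuple of $j\le2k$ chosen numbers. Indeed, each new number must meet finitely many conditions, and each condition holds on a set in the ultrafilter. Expanding the square of $F(a)-F_0=\sum_jD_j$ gives $\|F(a)-F_0\|^2\le2k+\frac18$ for every $2k$-tuple $a$ of chosen numbers. So the triple formed by $m_1,\dots,m_{3k}$ has value at most $8k+\frac12<9k$.

\emph{Step 2: compactness.} Suppose that for every $N$ some $1$-Lipschitz map on tuples in $[N]$ gives every triple a value above $9k$. Translate these maps to vanish at $(1,\dots,2k)$. Their Gram matrices have uniformly bounded entries, so a subsequence converges entrywise to a positive semidefinite kernel on the tuples in $\mathbb N$. This kernel is the Gram matrix of a $1$-Lipschitz map that gives every triple a value of at least $9k$, contradicting Step~1. Thus for some $N$, every $1$-Lipschitz map has a triple of value at most $9k$.

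\emph{Step 3: one distribution for all maps.} For this $N$, list the values of a $1$-Lipschitz map as a vector indexed by the triples. These vectors form a convex set, because $\sqrt p\,F\oplus\sqrt{1-p}\,F'$ is $1$-Lipschitz when $F$ and $F'$ are. By Step~2, this set is disjoint from the open orthant in which all coordinates exceed $9k$. A separating hyperplane has a nonnegative normal vector, and normalizing this vector gives $\pi$.
\end{proof}

\subsection{Classes that are not online learnable}

A class of infinite Littlestone dimension contains arbitrarily many thresholds. That is, for every $N$ there are points $x_1,\dots,x_N$ such that, for each $0<j<N$, some concept is negative on $x_1,\dots,x_j$ and positive on $x_{j+1},\dots,x_N$. This is a theorem of Shelah; see~\cite{Hodges,ALMM}.

\begin{theorem}\label{thm:littlestone}
Suppose that $\cC$ has infinite Littlestone dimension and that $A$ fits $\cC$. Then there is a finitely supported realizable distribution $P$ such that, for $S\sim P^n$,
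\[
\frac1n\sum_{i=1}^n\E\min\bigl\{1,\;L^2\|A(S)-A(S^{(i)})\|^2\bigr\}\ge\frac1{225\,n}\,.
\]
In particular, $\delta(A)\ge1/(15L\sqrt n)$.
\end{theorem}

\begin{proof}
Put $\eta=1/15$ and suppose that the inequality fails for every such $P$. We first make the output bounded. Let $\Gamma$ be the feature map of the Gaussian kernel $\ip{\Gamma(w)}{\Gamma(w')}=e^{-r^2/2}$, where $r=L\|w-w'\|$. For every $z$,
\[
|\ell(w;z)-\ell(w';z)|^2\le\min\{1,r^2/4\}\le\|\Gamma(w)-\Gamma(w')\|^2\le2\min\{1,r^2\}.
\]
Regard $V(S)=\Gamma(A(S))$ as a unit vector in the Hilbert space of square-integrable vector-valued functions of the seed. Then for all $S$, $S'$ and $z$,
\begin{equation}\label{eq:readout}
\bigl|\E_A\ell(A(S);z)-\E_A\ell(A(S');z)\bigr|\le\|V(S)-V(S')\|.
\end{equation}
Our assumption gives $\sum_i\E\|V(S)-V(S^{(i)})\|^2\le2\eta^2$. Apply the Efron--Stein inequality to each coordinate of $V$, and combine~\eqref{eq:readout} with the identity in~\eqref{eq:gen}. This yields
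\begin{equation}\label{eq:var}
\E\|V(S)-\E V(S)\|^2\le\eta^2
\qquad\text{and}\qquad
\E\ell_P(A(S))\le\eps+\sqrt2\,\eta.
\end{equation}

Choose $k\ge(3n/\eta)^2$, take $N$ from Lemma~\ref{lem:tuples}, and fix threshold points $x_1,\dots,x_N$. For an increasing $2k$-tuple $a$, let $P_a$ be uniform on $x_{a_1},\dots,x_{a_{2k}}$, with the first $k$ points labeled negative and the others positive. Define $F(a)=\E_{S\sim P_a^n}V(S)$. Changing one position of $a$ moves $P_a^n$ by at most $n/(2k)$ in total variation, so $F$ is $(n/k)$-Lipschitz. The lemma provides a triple for which $a=I_1\cup I_2$ and $a'=I_2\cup I_3$ satisfy
\[
\|F(a)-F(a')\|\le3n/\sqrt k\le\eta.
\]
For independent $S\sim P_a^n$ and $S'\sim P_{a'}^n$, it follows from~\eqref{eq:var} that $\E\|V(S)-V(S')\|\le3\eta$.

Now let $z=(x_i,+1)$ with $i$ uniform in $I_2$. These points carry half the mass of $P_a$ with positive labels, and half the mass of $P_{a'}$ with negative labels. By~\eqref{eq:var},
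\[
\E\ell(A(S);z)\le2(\eps+\sqrt2\,\eta)
\qquad\text{and}\qquad
\E\ell(A(S');z)\ge1-2(\eps+\sqrt2\,\eta).
\]
With~\eqref{eq:readout} we obtain $0.6\le1-4\eps\le(3+4\sqrt2)\eta<0.58$, a contradiction.
\end{proof}

By~\cite{BLM}, it follows that a class that can be fitted with parameter stability $o(1/\sqrt n)$ is privately learnable, however many parameters the model has.

\subsection{Halfspaces}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:vc}]
Let $d'=\lfloor d/2\rfloor$ and $k=\lceil4\eps n/d'\rceil$. Then $k\le5\eps n/d'$ and $2kd'\le n$. For $j\in[d']$, block $j$ consists of the points $x_{j,i}=ie_{2j-1}+e_{2j}$ with $i\in\mathbb N$. Closed halfspaces through the origin realize arbitrary thresholds on all blocks at once, and they label the origin positive.

For each block independently, draw a triple $(I^j_1,I^j_2,I^j_3)$ from $\pi$ and a uniform sign $\sigma_j$. Use the tuple $I^j_1\cup I^j_2$ if $\sigma_j=+1$ and the tuple $I^j_2\cup I^j_3$ otherwise. Label the first half of the tuple negative and the second half positive. Let $S$ list these examples in order, followed by enough copies of the origin to have size $n$.

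The points indexed by $I_2^j$ appear in $S$ with label $\sigma_j$. The expected total error on $S$ is at most $\eps n\le kd'/4$, so
\[
\frac1{kd'}\sum_{j=1}^{d'}\E\sum_{i\in I_2^j}\sigma_j\,h(A(S);x_{j,i})\ge\frac12.
\]
Fix all blocks except the $j$th. After subtracting its value at one tuple, $A(S)$ is a $\delta(A)$-Lipschitz map of the tuple in block $j$, with values in the square-integrable functions of the seed. By Lemma~\ref{lem:tuples}, flipping $\sigma_j$ moves $A(S)$ by at most $3\sqrt k\,\delta(A)$ in expectation. The left side above is therefore at most $\frac32L\sqrt k\,\delta(A)$. Since $d'\ge d/3$,
\[
\delta(A)\ge\frac1{3L\sqrt k}\ge\frac1{12L}\sqrt{\frac d{\eps n}}\,.
\]
The bound on $\tau$ follows from Lemma~\ref{lem:growth}.
\end{proof}

\section{Short training forces a margin}\label{sec:margin}

Before time $\frac12\ln n$, sampling fluctuations are too small to affect the predictions. A balanced model can then respond only to correlations between the label and a fixed family of features.

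\begin{theorem}\label{thm:margin}
Suppose that SGM with an epoch schedule fits $\cC$ on a balanced model in time $\tau$. Then
\[
e^\tau\ge\frac1{30L^2}\min\Bigl\{\sqrt n,\ \frac1{\gamma(\cC)}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Assume that $e^\tau\le\sqrt n/(30L^2)$. With $\bar w_t$ from Definition~\ref{def:balanced}, put
\[
o_t(x)=\tfrac12\bigl(\nabla f(\bar w_t;x,-1)-\nabla f(\bar w_t;x,+1)\bigr),
\qquad
\Phi_t(x)=\frac{\alpha\sum_{s<t}o_s(x)}{L(1+\alpha t)}\,.
\]
These maps do not depend on the data, and $\|\Phi_t(x)\|\le1$.

Let $P$ be realizable, let $S\sim P^n$, and set $N_t=\frac\alpha b\sum_{s<t}\sum_{i\in B_s}y_i\,o_s(x_i)$. Subtracting the recursions for $w_t$ and $\bar w_t$ and using smoothness gives $\|w_t-\bar w_t\|\le\|N_t\|+\alpha\sum_{s<t}\|w_s-\bar w_s\|$. By induction,
\[
\|w_T-\bar w_T\|\le\sum_{t=0}^T\lambda_t\|N_t\|,
\qquad\text{where $\lambda_T=1$ and $\lambda_t=\alpha(1+\alpha)^{T-1-t}$ for $t<T$.}
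\]
Given the batches, $N_t$ is a sum of $n$ independent vectors, one for each example, of norm at most $L(1+\alpha t)/n$. Hence
\[
\E\|N_t\|\le L(1+\alpha t)\bigl(\|\E_P\,y\Phi_t(x)\|+n^{-1/2}\bigr).
\]
The series $\sum_{t\ge0}\alpha(1+\alpha)^{-1-t}$ and $\sum_{t\ge0}\alpha^2t(1+\alpha)^{-1-t}$ both equal $1$, and $1+\alpha T\le e^\tau$. So the weights $p_t=\lambda_t(1+\alpha t)/(3e^\tau)$ sum to at most $1$.

By~\eqref{eq:gen} and Lemma~\ref{lem:growth}, the expected value of $\E_P\,y\,h(w_T;x)$ is at least $1-2\eps-6L^2e^\tau/n$. Comparing $w_T$ with $\bar w_T$, we get
\[
\E_P\,y\,h(\bar w_T;x)+3L^2e^\tau\sum_{t=0}^Tp_t\|\E_P\,y\Phi_t(x)\|
\ge1-2\eps-\frac{9L^2e^\tau}{\sqrt n}\ge\frac12.
\]
Define $\phi(x)=2^{-1/2}\bigl(h(\bar w_T;x),\sqrt{p_0}\,\Phi_0(x),\dots,\sqrt{p_T}\,\Phi_T(x)\bigr)$, which has norm at most $1$. By Cauchy--Schwarz, the left side is at most $6L^2e^\tau\|\E_P\,y\phi(x)\|$.

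This holds for every realizable $P$. So for each $c\in\cC$, all points in the closed convex hull of $\{c(x)\phi(x):x\in X\}$ have norm at least $\gamma=1/(12L^2e^\tau)$. The direction $\theta_c$ of the point of least norm satisfies $c(x)\ip{\theta_c}{\phi(x)}\ge\gamma$ for all $x$. Thus $\gamma(\cC)\ge\gamma$.
\end{proof}

\section{Models that train quickly}\label{sec:models}

We now turn learning rules into models. The rules we use read a label-weighted sum of features and return the square root of a probability density over classifiers.

\begin{definition}
A \emph{$\lambda$-Lipschitz rule}, where $\lambda\ge1$, consists of a map $\phi$ from $X$ to the unit ball of a separable Hilbert space $H$, a measure space $\Omega$ with $L^2(\Omega)$ separable, measurable functions $g(\cdot\,;x)\colon\Omega\to[-1,1]$, and a $\lambda$-Lipschitz map $G$ from a set $U\subseteq H$ to the unit sphere of $L^2(\Omega)$. For a finitely supported measure $\nu$ on $Z$, for $\mu\in U$ and for $z=(x,y)$, we write
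\[
\mu(\nu)=\sum_{(x,y)}\nu(x,y)\,y\,\phi(x),
\qquad
\err(\mu;z)=\int_\Omega G(\mu)(\omega)^2\;\frac{1-y\,g(\omega;x)}2\,d\omega.
\]
\end{definition}

Let $\mathbf 1_z$ denote the unit mass at $z$, and $|\nu|$ the total mass of $\nu$.

\begin{theorem}\label{thm:compile}
There are absolute constants $L_0$ and $C_0$ such that every $\lambda$-Lipschitz rule has a balanced model, with $L=L_0$, that behaves as follows. For each $\alpha\in(0,1]$ there is a number of steps $T$ with
\[
\tau\le\ln\lambda+C_0.
\]
Each run of SGM determines weights $\chi_t\in[0,1]$, equal to $1$ for $\alpha t\le2$ and to $0$ for $\alpha t\ge16$, such that the measure $\nu=\frac\alpha b\sum_t\chi_t\sum_{i\in B_t}\mathbf 1_{z_i}$ has these properties.
\begin{enumerate}
\item If $\mu(\nu)\in U$, then $\ell(w_T;z)\le C_0\err(\mu(\nu);z)$ for every $z\in Z$.
\item Consider runs on two neighbors under an epoch schedule, with $\mu(\nu),\mu(\nu')\in U$. Then
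\[
\|\nu-\nu'\|_1\le\frac{C_0}n
\qquad\text{and}\qquad
\|w_T-w_T'\|\le C_0\Bigl(\frac1n+\|G(\mu(\nu))-G(\mu(\nu'))\|\Bigr).
\]
\end{enumerate}
\end{theorem}

\subsection{Proof idea: compute small, then magnify}

The parameters are a clock $s$, a memory $u$ and an output $v$. First the memory accumulates $\mu(\nu)$. We would then like to push $v$ to $G(\mu(\nu))$, but a smooth loss cannot depend so sharply on the memory. It can, however, push $v$ a distance of order $1/\lambda$ in that direction. After that, the potential $-\frac12\|v\|^2$ magnifies $v$ at the largest rate that smoothness permits, without turning it. Magnification takes time $\ln\lambda+O(1)$, and everything else takes constant time.

The initial push comes from the next lemma, which is proved in the appendix. It needs no differentiability of $G$, because $G$ takes values in a sphere.

\begin{lemma}\label{lem:seed}
Let $G_0$ be a $1$-Lipschitz map from a subset $U_0$ of a Hilbert space $H$ to the unit sphere of a Hilbert space $H'$. There is a $10$-smooth function $J_0$ on $H\times H'$, with $|J_0|\le5$ and $\|\nabla J_0\|\le10$, that vanishes together with its gradient wherever $\|v\|\ge1$ and satisfies
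\[
\nabla J_0\bigl(u,rG_0(u)\bigr)=\bigl(0,\,-(1-r)_+\,G_0(u)\bigr)
\qquad\text{for all $u\in U_0$ and $r\ge0$.}
\]
\end{lemma}

\subsection{The model}

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put $\chi(s)=1-\psi(s-1)$. Fix a $C^\infty$ function $\sigma\colon\R\to[-1,1]$ with bounded first and second derivatives that is the identity on $[-\frac12,\frac12]$. Let $\kappa\le1/17$ be a small positive absolute constant, and let $\Lambda=2\lambda/\kappa$. In this section, $O(\kappa)$ hides only constants that do not depend on $\kappa$, while $C$ denotes absolute constants that may depend on it.

Apply Lemma~\ref{lem:seed} to $G_0(u)=G(u/\lambda)$ on $\lambda U$, and set $J(u,v)=\Lambda^{-2}J_0(\Lambda u,\Lambda v)$. The speeds of the clock and of the output are
\[
\xi(s)=\tfrac14\min\bigl\{1,(s+1)_+,(5-s)_+\bigr\},
\qquad
\zeta(r)=\min\Bigl\{\max\Bigl\{\frac r2,\ r-\frac1{2\Lambda}\Bigr\},\ 1,\ \frac{(6-r)_+}2\Bigr\}.
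\]
For $w=(s,u,v)\in\R\times H\times L^2(\Omega)$, define
\begin{align*}
\rho(v;x)&=\psi(\|v\|-2)\,\|v\|^{-2}\int_\Omega v(\omega)^2g(\omega;x)\,d\omega,\qquad \rho(0;x)=0,\\
h(w;x)&=\chi(s)\,\sigma\bigl(\ip u{\phi(x)}\bigr)+\bigl(1-\chi(s)\bigr)\rho(v;x),\\
f(w;z)&=\kappa\,\ell(w;z)+\kappa\,\psi(s-2)J(u,v)-\int_0^s\xi-\int_0^{\|v\|}\zeta.
\end{align*}
The predictor takes values in $[-1,1]$, and its first two derivatives are bounded by absolute constants. The loss is a multiple of $\ell$ plus a regularizer, so it is balanced. It is bounded and Lipschitz with absolute constants.

We check that $f$ is $1$-smooth. The last term has gradient $-\zeta(\|v\|)v/\|v\|$, whose local Lipschitz constant at radius $r$ is $\max\{|\zeta'(r)|,\zeta(r)/r\}$. This is at most $1$ everywhere, and at most $\frac12$ for $r<1/\Lambda$ and for $r>2$. In these two regions $f$ is locally $(\frac12+O(\kappa))$-smooth. In the shell $1/\Lambda\le\|v\|\le2$, both $J$ and $\rho$ vanish with their gradients. There $f$ is the sum of a $(\frac14+O(\kappa))$-smooth function of $(s,u)$ and a $1$-smooth function of $v$. Every segment splits into finitely many pieces that each lie in the closure of one region. So $\nabla f$ is $1$-Lipschitz when $\kappa$ is small.

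Finally, for a large absolute constant $M$, replace $h$ by $h(Mw;x)$ and $f$ by $\frac12+M^{-2}f(Mw;z)$. This puts the loss in $[0,1]$, preserves $1$-smoothness, and divides all iterates by $M$. The result is a model with an absolute Lipschitz constant $L_0$. It suffices to analyze the iterates before this rescaling.

\subsection{The trajectory}

\begin{proof}[Proof of Theorem~\ref{thm:compile}]
\emph{The clock.} We have $s_{t+1}-s_t=\alpha(\xi(s_t)+O(\kappa))$, and the $O(\kappa)$ term vanishes when $s_t\ge3$. For small $\kappa$ the increment lies in $[\alpha/8,\alpha/2]$ while $s_t\le3$, and it is nonnegative afterwards. So $s_t\le1$ for $\alpha t\le2$, $s_t\ge2$ for $\alpha t\ge16$, and $s_t\ge3$ for $t\ge t_1=\lceil24/\alpha\rceil$. We take $\chi_t=\chi(s_t)$.

\emph{The memory.} While $s_t<2$, the output stays at $0$ and each step moves $u$ by at most $\kappa\alpha/2$. There are at most $17/\alpha$ such steps, so $\|u_t\|\le\frac12$ and $\sigma$ acts as the identity. When the clock first reaches $2$, the memory therefore equals $u_*=\frac\kappa2\mu(\nu)$. From then on, the first term of $h$ and its gradient vanish.

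\emph{The output.} Assume that $\mu(\nu)\in U$ and let $G_*=G(\mu(\nu))$. Since $\Lambda u_*=\lambda\mu(\nu)$, Lemma~\ref{lem:seed} shows that the memory stays at $u_*$ and that $v_t=r_tG_*$, where
\begin{equation}\label{eq:radius}
r_{t+1}=r_t+\alpha\Bigl(\zeta(r_t)+\kappa\,\psi(s_t-2)\bigl(\Lambda^{-1}-r_t\bigr)_+\Bigr).
\end{equation}
This recursion holds from $r_0=0$ for as long as $r_t\le2$. It gives $r_{t+1}+\Lambda^{-1}\le(1+\alpha)(r_t+\Lambda^{-1})$. Hence $r_t<1$ for all $t\le T_0=\lfloor\ln\Lambda/\ln(1+\alpha)\rfloor$.

In the other direction, if $t\ge t_1$ and $r_t<1/\Lambda$, then the radius grows by at least $\alpha\kappa/\Lambda$. So it reaches $1/\Lambda$ by step $t_1+\lceil1/(\kappa\alpha)\rceil$. While $1/\Lambda\le r_t\le1$, each step multiplies $r_t-1/(2\Lambda)$ by exactly $1+\alpha$. Thus the radius reaches $1$ by step $T_0+C/\alpha$.

Once $\|v_t\|\ge1$, the term $J$ plays no role. The gradient of $\rho(\cdot\,;x)$ at $v$ is the pointwise product of $v$ with a function on $\Omega$ that is bounded by an absolute constant. For small $\kappa$ the update is therefore
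\begin{equation}\label{eq:late}
v_{t+1}(\omega)=\Bigl(1+\alpha\frac{\zeta(\|v_t\|)}{\|v_t\|}+\alpha\,e_t(\omega)\Bigr)v_t(\omega),
\qquad|e_t(\omega)|\le\frac1{16}\,.
\end{equation}
Since $\zeta\ge\frac12$ on $[1,4]$, the norm grows by at least $\alpha/4$ per step while it lies in this interval. From above $4$ it cannot fall below $3$ in one step. So there is an absolute constant $C_1\ge24$ such that $\|v_T\|\ge3$ for $T=T_0+\lceil C_1/\alpha\rceil$. The training time is at most $\ln\Lambda+C_1+1\le\ln\lambda+C$.

\emph{The error.} The direction of $v$ changes only in steps of the form~\eqref{eq:late}. There are at most $\lceil C_1/\alpha\rceil$ of them, and each multiplies $v$ by a function with values in $[1-\alpha/16,1+2\alpha]$. Hence $v_T^2/\|v_T\|^2\le CG_*^2$ pointwise. As $s_T\ge2$ and $\|v_T\|\ge3$,
\[
\ell(w_T;z)=\int_\Omega\frac{v_T(\omega)^2}{\|v_T\|^2}\cdot\frac{1-y\,g(\omega;x)}2\,d\omega\le C\err(\mu(\nu);z).
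\]
This proves the first claim.

\emph{Two neighbors.} Lemma~\ref{lem:growth} gives $\|w_t-w_t'\|\le C/n$ for $t\le t_1$. After step $t_1$ the memories are constant, and both clocks follow the map $s\mapsto s+\alpha\xi(s)$, which is non-expansive on $[3,\infty)$. So the clocks and the memories stay within $C/n$ of each other at all times. The replaced example is used at most $17b/(\alpha n)$ times in the steps with $\alpha t<16$. Therefore
\[
\|\nu-\nu'\|_1\le\frac{34}n+\alpha\sum_{t<16/\alpha}|\chi(s_t)-\chi(s_t')|\le\frac Cn\,.
\]
The bracket in~\eqref{eq:radius} is $1$-Lipschitz in $r_t$, and $\psi(s_t-2)=1$ for $t\ge t_1$. So for $t<T_0$,
\[
|r_{t+1}-r_{t+1}'|\le(1+\alpha)|r_t-r_t'|+\frac{C\alpha}{\Lambda n}\,\mathbf 1[t<t_1].
\]
Since $(1+\alpha)^{T_0}\le\Lambda$, we get $|r_{T_0}-r'_{T_0}|\le C/n$. Both radii are below $1$, so
\[
\|w_{T_0}-w_{T_0}'\|\le C/n+\|G_*-G_*'\|.
\]
Lemma~\ref{lem:growth} with $t_0=T_0$ now gives the second claim.
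\end{proof}

\section{Stability-attaining learning rules}\label{sec:rules}

It remains to find accurate rules with small Lipschitz constants. The measure $\nu$ in Theorem~\ref{thm:compile} always has $|\nu|\le17$. Under an epoch schedule, the steps with $\alpha t\le2$ contain at least $b/(\alpha n)$ full epochs. So $\nu$ is supported on $S$ and dominates the empirical distribution $P_S$. We call any measure with these three properties a \emph{weighting} of $S$.

\subsection{Finite VC dimension}

We use the one-inclusion learner of Haussler, Littlestone and Warmuth~\cite{HLW}. For a class of VC dimension $d$, given $m$ independent examples from any realizable distribution, it has expected error at most $2d/m$. Our rule runs this learner on a resample of size $m$. The square root of the law of the resample is a tensor power, as for the quantum examples of~\cite{BJ}, and taking this power expands distances by only $\sqrt m$.

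\begin{lemma}\label{lem:vcrule}
Let $\cC$ have VC dimension $d$. For all positive integers $K$ and $m$, there is a $\sqrt{Km}$-Lipschitz rule with the following property. If $\nu$ is finitely supported and realizable, $|\nu|\le17$, and $\nu\ge P_S$ for a sample $S$ of size $K$, then $\mu(\nu)\in U$ and $\err(\mu(\nu);\cdot)$ has average at most $34d/m$ over $S$. For an arbitrary class, the same holds for weightings of realizable samples of size $K$, with $K$ in place of $d$.
\end{lemma}

\begin{proof}
Let the vectors $\phi(x)$ be orthonormal, and let $U$ consist of the vectors $\mu(\nu)$ for the measures in the statement. A realizable measure gives each $x$ at most one label, so $\nu(x,y)=(y\ip{\mu(\nu)}{\phi(x)})_+$. Consequently,
\begin{equation}\label{eq:decode}
\|\nu-\nu'\|_2\le\|\mu(\nu)-\mu(\nu')\|.
\end{equation}
Let $q(z)=\min\{\sqrt{\nu(z)},\sqrt K\,\nu(z)\}$. The map $\nu\mapsto q$ is $\sqrt K$-Lipschitz in the Euclidean norm. On the support of $P_S$ we have $\nu\ge1/K$ and hence $q^2=\nu$. Thus $P_S\le q^2\le\nu$ and $1\le\|q\|^2\le17$.

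Take $\Omega=Z^m$ with counting measure, and let $g(\omega;\cdot)$ be the output of the learner on $\omega$, or zero if $\omega$ is not realizable. Define
\[
G(\mu(\nu))=\bigl(q/\|q\|\bigr)^{\otimes m}.
\]
Normalization is $1$-Lipschitz on vectors of norm at least $1$. Nonnegative unit vectors $a,a'$ satisfy
\[
\|a^{\otimes m}-a'^{\otimes m}\|^2=2\bigl(1-\ip a{a'}^m\bigr)\le2m\bigl(1-\ip a{a'}\bigr)=m\|a-a'\|^2.
\]
So $G$ is $\sqrt{Km}$-Lipschitz. Its square is the law of $m$ independent draws from the realizable distribution $Q=q^2/\|q\|^2$. The $Q$-average of $\err$ is therefore at most $2d/m$, and $P_S\le17Q$.

For an arbitrary class, use the learner that memorizes its sample and predicts zero elsewhere. As $Q$ has at most $K$ atoms, its expected error is at most $\sum_zQ(z)(1-Q(z))^m\le K/m$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:vc}]
Apply Theorem~\ref{thm:compile} to this rule with $K=n$ and $m=\lceil34C_0d/\eps\rceil$. The training error is at most $\eps$, and $\tau\le\frac12\ln(nm)+C_0$. The stability bound follows from Lemma~\ref{lem:growth}.
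\end{proof}

Note that here stability, and hence generalization, is certified by the training time alone.

\subsection{Finite Littlestone dimension}

We use the global stability theorem of Bun, Livni and Moran~\cite{BLM}. For a class of finite Littlestone dimension and any $\eps_0>0$, it gives $m$, $\eta>0$ and a randomized learner on $m$ examples with the following property. For every realizable distribution, some classifier of error at most $\eps_0$ is output with probability at least $\eta$.

\begin{lemma}\label{lem:litrule}
Let $\cC$ have finite Littlestone dimension and let $\eps_0>0$. There is $D\ge1$ such that, for every $n$, some $D\sqrt{2n}$-Lipschitz rule is defined on all weightings $\nu$ of realizable samples $S\in Z^n$, has average error at most $34\eps_0$ over $S$, and satisfies
\[
\|G(\mu(\nu))-G(\mu(\nu'))\|\le D\|\nu-\nu'\|_1.
\]
\end{lemma}

\begin{proof}
Let the vectors $\phi(x)$ again be orthonormal. Let $\Omega$ be the countable set of classifiers that the learner outputs with positive probability on some input, with counting measure and $g(\omega;x)=\omega(x)$. For $P=\nu/|\nu|$, let $p_\omega$ be the probability of the output $\omega$ on a sample from $P^m$, and let $e_\omega$ be the error of $\omega$ under $P$. Define
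\[
a_\omega=\min\bigl\{(p_\omega-\eta/2)_+,\ (2\eps_0-e_\omega)_+\bigr\},
\qquad G(\mu(\nu))=a/\|a\|.
\]
The vector $a$ has at most $2/\eta$ nonzero entries. By global stability, $\|a\|\ge\eta_0=\min\{\eta/2,\eps_0\}$. The total variation distance between $P$ and $P'$ is at most $\|\nu-\nu'\|_1$, so each entry of $a$ changes by at most $m\|\nu-\nu'\|_1$. This gives the displayed bound with $D=2m/(\eta_0\sqrt\eta)$.

The measure $\nu-\nu'$ has at most $2n$ atoms, so~\eqref{eq:decode} gives the Lipschitz constant. Finally, every classifier in the support of $a$ has error at most $2\eps_0$ under $P$, and $P_S\le17P$.
\end{proof}

\subsection{Positive margin}

\begin{lemma}\label{lem:marginrule}
Let $\gamma(\cC)>0$ and $0<\eps_0<1$. There is a Lipschitz rule, not depending on $n$, that has average error at most $10\eps_0$ over $S$ at every weighting of every realizable sample $S$.
\end{lemma}

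\begin{proof}
Let $\phi_0$ separate $\cC$ with margin $\gamma>0$. Choose an odd polynomial $p$, of some degree $k$, with $|p|\le1$ on $[-1,1]$ and $p\ge1-\eps_0$ on $[\gamma,1]$. Put $\phi(x)=(k+1)^{-1/2}(\phi_0(x)^{\otimes j})_{0\le j\le k}$ and
\[
\mathcal K=\bigl\{\theta:|\ip\theta{\phi(x)}|\le1\text{ for all }x\bigr\}.
\]
Composing $p$ with a separator of $c\in\cC$ gives $\theta_c\in\mathcal K$ with $c(x)\ip{\theta_c}{\phi(x)}\ge1-\eps_0$ for all $x$. These vectors have a common norm bound $R$.

For $\mu\in H$, let $\theta=\theta(\mu)$ be the projection of $R^2\mu/\eps_0$ onto $\mathcal K$. It is $(R^2/\eps_0)$-Lipschitz in $\mu$, and it maximizes $\ip\theta\mu-\eps_0\|\theta\|^2/(2R^2)$ over $\mathcal K$. For $\mu=\mu(\nu)$, comparison with $\theta_c$ gives
\[
\sum_{(x,y)}\nu(x,y)\bigl(1-y\ip\theta{\phi(x)}\bigr)\le\eps_0|\nu|+\eps_0/2\le18\eps_0.
\]
The terms are nonnegative, so the bound also holds with $P_S$ in place of $\nu$.

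To express this predictor as a rule, let $Y$ be the isonormal Gaussian process on $H$, defined on a probability space $\Omega$. Let $g(\cdot\,;x)$ be $\eps_0Y(\phi(x))$ clipped to $[-1,1]$, and let
\[
G(\mu)=\exp\Bigl(\frac{Y(\theta)}{2\eps_0}-\frac{\|\theta\|^2}{4\eps_0^2}\Bigr).
\]
Then $\ip{G(\mu)}{G(\mu')}=\exp(-\|\theta-\theta'\|^2/(8\eps_0^2))$, so $G$ has unit norm and is Lipschitz. Under the density $G(\mu)^2$, the variable $\eps_0Y(\phi(x))$ has mean $\ip\theta{\phi(x)}\in[-1,1]$ and standard deviation at most $\eps_0$. Hence $\err(\mu;z)\le\frac12(1-y\ip\theta{\phi(x)}+\eps_0)$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The lower bounds on $\delta_n$ are Proposition~\ref{prop:easy} and Theorem~\ref{thm:littlestone}. With Lemma~\ref{lem:growth}, they give the lower bounds on training time in the last two rows, for all models. Theorem~\ref{thm:margin} gives the lower bound on $\tau_n$ in the second row.

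For the upper bounds, put $\eps_0=\eps/(34C_0)$ and apply Theorem~\ref{thm:compile}. In the first row, the rule of Lemma~\ref{lem:marginrule} gives $\tau=O(1)$, and then Lemma~\ref{lem:growth} gives $\delta=O(1/n)$. In the second row, the rule of Lemma~\ref{lem:litrule} gives $\tau\le\frac12\ln n+O(1)$, and the second part of Theorem~\ref{thm:compile} gives $\delta\le C_0(1+DC_0)/n$. The third row is Theorem~\ref{thm:vc}. In the fourth row, the last part of Lemma~\ref{lem:vcrule} with $K=n$ and $m=\lceil n/\eps_0\rceil$ gives $\tau\le\ln n+O(1)$, and Lemma~\ref{lem:growth} gives $\delta=O(1)$. \qed

\subsection{Random sampling versus full gradients}

The analysis of~\cite{HRS} bounds the \emph{expected} parameter distance, whereas $\delta$ is a root mean square. The two agree for deterministic algorithms. For SGM they can differ, because it may take a long time to meet the replaced example. This is the burn-in effect of~\cite{HRS}, and no choice of architecture can replace it.

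\begin{theorem}\label{thm:sgm}
Let $\cC$ have VC dimension $d$. There is a model with $L=L_0$ on which single-example SGM, sampling with replacement, fits $\cC$ for every $n$ in time $\ln(d/\eps^2)+O(1)$, and
\[
\E\|w_T-w_T'\|=O\Bigl(\frac d{\eps^2n}\Bigr)
\]
for all neighbors. The implied constants are absolute. If $\cC$ has infinite Littlestone dimension, then every deterministic algorithm that fits $\cC$, on any model, has $\sup_{S,S'}\|A(S)-A(S')\|\ge1/(15L\sqrt n)$ over realizable neighbors.
\end{theorem}

\begin{proof}
The second statement is contained in Theorem~\ref{thm:littlestone}. For the first, apply Theorem~\ref{thm:compile} to the rule of Lemma~\ref{lem:vcrule} with $\alpha=1/K$. Then $e^\tau=O(\sqrt{Km})$. The measure $\nu$ dominates the empirical distribution of the first $K$ draws, so the error of $w_T$ on these draws is $O(d/m)$.

The first $K$ draws form an independent sample from $P_S$, and replacing one of them moves $w_T$ by at most $2L\alpha e^\tau=O(\sqrt{m/K})$. Applying~\eqref{eq:gen} to this sample, with the later draws as the seed, gives $\E\ell_S(w_T)=O(d/m+\sqrt{m/K})$. This is at most $\eps$ for suitable $m=O(d/\eps)$ and $K=O(d/\eps^3)$, and then $e^\tau=O(d/\eps^2)$.

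Finally, each step selects the replaced example with probability $1/n$, so
\[
\E\|w_T-w_T'\|\le\frac{2L}n\sum_{t<T}\alpha(1+\alpha)^{T-1-t}\le\frac{2Le^\tau}n\,.\qedhere
\]
\end{proof}

The number of steps here does not grow with $n$, so for large $n$ most examples are never used. Some such unevenness is necessary. By Theorem~\ref{thm:littlestone}, an expected distance of $O(1/n)$ on thresholds must come with a probability $\Omega(1/n)$ that the two runs end a constant distance apart.

\section{Future Work and Open Problems}

Our results locate the limits of the stability argument when the architecture is unrestricted. Several questions remain about smaller models and broader settings.

\paragraph{Small and natural models.} On a finite domain, the model of Theorem~\ref{thm:vc} has $|Z|^{O(d/\eps)}$ parameters. We do not know whether time $\frac12\ln n+O(1)$ can be attained by an efficiently computable model for every efficiently learnable class, or how close standard networks come to it.

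\paragraph{Finite domains.} Lemma~\ref{lem:tuples} is proved by compactness and gives no explicit value of $N$. For thresholds on $N$ points, Theorem~\ref{thm:main} shows that the rate $1/n$ eventually takes over from $1/\sqrt n$. It would be useful to know at which sample size this happens.

\paragraph{Noise and real-valued labels.} Our lower bounds apply to agnostic learners, since these must handle realizable samples. Our constructions lose a constant factor in the error, so they do not give agnostic guarantees as they stand. The optimal dependence on the excess error is open, as is the analogue of Theorem~\ref{thm:main} for regression.

\paragraph{Unbalanced losses.} Without the condition of Definition~\ref{def:balanced}, the classes that can be trained in constant time include those of positive margin and all have finite Littlestone dimension. We do not have an exact description of them.

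\appendix

\section{Smooth extension in Hilbert space}

We use the extension theorem of Wells~\cite{Wells}; see also~\cite{ALM}. Let $E$ be any subset of a Hilbert space, with prescribed values $j(p)\in\R$ and gradients $D(p)$ for $p\in E$. Suppose that for all $p,p'\in E$,
\begin{equation}\label{eq:wells}
j(p')-j(p)-\tfrac12\ip{D(p)+D(p')}{p'-p}\le\frac M4\|p-p'\|^2-\frac1{4M}\|D(p)-D(p')\|^2.
\end{equation}
Then some $M$-smooth function on the whole space has these values and gradients on $E$.

\begin{proof}[Proof of Lemma~\ref{lem:seed}]
Let $E_1=\{(u,rG_0(u)):u\in U_0,\ 0\le r<1\}$ and $E_2=\{(u,v):\|v\|\ge1\}$. At $p=(u,v)\in E_1$, with $a=G_0(u)$, prescribe $j(p)=\frac12\|v-a\|^2$ and $D(p)=(0,v-a)$. On $E_2$, prescribe $j=0$ and $D=0$. Write $\Delta=\|p-p'\|$ and $R(p,p')=j(p')-j(p)-\ip{D(p)}{p'-p}$. We claim that
\[
\|D(p)-D(p')\|\le2\Delta\qquad\text{and}\qquad|R(p,p')|\le2\Delta^2.
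\]

If both points lie in $E_2$, there is nothing to prove. Suppose that exactly one lies in $E_1$, with radius $r$. Then $\Delta\ge1-r$, so its value is at most $\Delta^2/2$ and its gradient has norm at most $\Delta$. The claim follows for both orders of the two points.

If both lie in $E_1$, then $\|D(p)-D(p')\|\le\|v-v'\|+\|u-u'\|\le\sqrt2\,\Delta$. Since $v-a=-(1-r)a$ and $a,a'$ are unit vectors,
\[
R(p,p')=\tfrac12\|D(p')-D(p)\|^2-\ip{v-a}{a'-a}
=\tfrac12\|D(p')-D(p)\|^2-\tfrac{1-r}2\|a'-a\|^2.
\]
This lies in $[-\Delta^2/2,\Delta^2]$, which proves the claim.

The left side of~\eqref{eq:wells} equals $\frac12(R(p,p')-R(p',p))$ and so is at most $2\Delta^2$. For $M=10$ the right side is at least $2.4\Delta^2$. Hence a $10$-smooth extension $J_0$ exists, and it has the required gradients. Every point lies within distance $1$ of $E_2$, where $J_0$ and its gradient vanish. This gives $\|\nabla J_0\|\le10$ and $|J_0|\le5$.
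\end{proof}

\end{document}
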